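\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\br}{\bar{\rho}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dloc}{\Delta^{\mathrm{loc}}}

\title{On the Equivalent Speed of Parallel M/M/1 Queues: Sharp Bounds on the Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Poisson stream of updates is split at random among $n$ parallel first come first serve queues with exponential service rates $\bmu=(\mu_1,\dots,\mu_n)$. The arrival rate and the routing probabilities are chosen to minimize the average age of information (AoI). We ask how fast a single server must be to match this system, and show that the answer always lies between $\|\bmu\|_2$ and $1.3900\ldots\|\bmu\|_2$. When all servers have the same utilization, the tail of the AoI is Schur-convex in the squared rates. We also show that running each server at its single-queue optimum loses a factor of at most $1.00192\ldots$, and that the true minimum lies between $1$ and $1.1479\ldots$ times the minimum of the gamma approximation of Bhati, Pillai and Vaze. These constants hold for all $n$ and $\bmu$, and each is best possible.
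\end{abstract}

\section{Introduction}
A basic question about a multi-server queuing system is which single server it is equivalent to. For throughput, one simply adds the service rates. For the age of information (AoI), the answer is less clear. Bhati, Pillai and Vaze~\cite{BPV} studied a source which routes its updates at random to parallel first come first serve (FCFS) M/M/1 queues. They found that a second identical server multiplies the minimum average AoI by about $5/8$, so two servers of unit speed are worth about $1.6$ units. What are $n$ servers of arbitrary speeds worth?

We show that the speeds add \emph{in quadrature}: the equivalent speed is the Euclidean norm of the service rates, times a factor between $1$ and $1.391$. For example, a hundred servers of unit speed are worth between $10$ and $14$ units. The reason is that the AoI of an M/M/1 queue is a mixture of Rayleigh random variables.

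Our comparisons also determine how far the design rule of~\cite{BPV} can be trusted. That paper replaces the AoI of each queue by a gamma random variable, and shows that the resulting approximation is minimized by tuning every server as if it were alone. We find the exact worst-case error of both the rule and the predicted minimum. The true minimum can be almost $15\%$ above the prediction, and yet the rule never loses more than $0.193\%$.

\subsection{Prior Work}
The average AoI of the FCFS M/M/1 queue was found in~\cite{KYG}, and its distribution in~\cite{Inoue}. The closest work to ours is~\cite{BPV}, which optimizes the exact AoI for two identical servers and the gamma approximation for $n$ servers, without error bounds. Rossi, Badia and Munari~\cite{Rossi} recently rederived the two-server average AoI and optimized it numerically. They report a discrepancy with the two-server formula of~\cite{BPV}, whose expanded form we do not use. Fidler et al.~\cite{Fidler} bound the AoI tail in parallel systems and compare them numerically with a pooled channel. We are not aware of earlier sharp bounds for this model that are uniform in the number and speeds of the servers.

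Two servers with a common queue, and the infinite-server system, are analyzed in~\cite{Kam}. Parallel servers with preemption or losses are treated in~\cite{Yates,Javani,Doncel}. With preemption and a saturating source, $n$ servers of speed $\mu$ achieve the average AoI $1/(n\mu)$, see~\cite{Doncel}, so there the speeds add linearly.

Two of our techniques are borrowed. Deducing Schur-convexity in squared coefficients from a Gaussian mixture is a known method in convex geometry~\cite{Kold,ENT}. Comparing integrals by counting sign changes is the method of~\cite{KN}.

\subsection{Our Contributions}
All results concern the model of Section~\ref{sec:model}, in which the total arrival rate is a free parameter.
\begin{itemize}
\item We bound the minimum average AoI on both sides by multiples of $1/\|\bmu\|_2$, with the best constants. At a common utilization, spreading the squared speeds more evenly makes the AoI stochastically smaller (Theorem~\ref{thm:quad}).
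\item The optimal utilizations are unique and lie in $[1/2,6/11]$ (Lemma~\ref{lem:opt}). Using the single-queue optimum at every server loses at most the sharp factor $1.00192\ldots$ (Theorem~\ref{thm:loc}).
\item The minimum of the gamma approximation is a rigorous lower bound, accurate to the sharp factor $1.1479\ldots$ (Theorem~\ref{thm:gamma}).
\item If speed $\mu$ costs $\mu^\gamma$, a fixed budget is best spent on one server when $\gamma\le 1.474$, while splitting a server always helps when $\gamma\ge2$ (Corollary~\ref{cor:budget}).
\end{itemize}

\section{System Model}\label{sec:model}
Updates are generated by a Poisson process of rate $\lambda$, and each is sent independently to server $i$ with probability $\alpha_i$. Server $i$ has its own infinite FCFS queue and independent exponential service times of rate (or speed) $\mu_i>0$. The AoI is the time since the generation of the freshest update delivered by any server. We work in steady state.

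Choosing $\lambda$ and the $\alpha_i$ amounts to choosing the utilizations $\rho_i=\alpha_i\lambda/\mu_i\in[0,1)$. We write $\br=1-\rho$ and $\|\bmu\|_q=(\sum_i\mu_i^q)^{1/q}$.

We first recall the AoI distribution of one queue of unit speed~\cite{Inoue}. The AoI at time $t$ is at most $x$ exactly when the first packet to arrive after $t-x$ has left by time $t$. Measured from $t-x$, this packet starts service at time $M_\rho=\max(X,V)$, where $X$ is the time to the next arrival and $V$ is the workload. These two are independent, so
\begin{equation}\label{eq:F}
F_\rho(x):=P(M_\rho\le x)=(1-e^{-\rho x})(1-\rho e^{-\br x}).
\end{equation}
The AoI is distributed as $M_\rho+Y$, where $Y$ is an independent unit exponential. Its tail is
\begin{equation}\label{eq:S}
S_\rho(x)=e^{-\br x}+\frac{1}{\br}e^{-\rho x}-\Bigl(\frac1{\br}+\rho x\Bigr)e^{-x}.
\end{equation}
Note that $S_0\equiv1$ and that
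\begin{equation}\label{eq:taylor}
S_\rho(x)=1-\tfrac12\rho\br\,x^2+O(x^3),\qquad x\to0.
\end{equation}
The mean $\int_0^\infty S_\rho=1+1/\rho+\rho^2/\br$ is minimized~\cite{KYG,BPV} at
\[
\rho^*=\tfrac12\Bigl(\sqrt2+1-\sqrt{2\sqrt2-1}\Bigr)=0.53101\ldots,
\]
where it equals $\Delta_0=3.48443\ldots$

By Poisson thinning the $n$ queues are independent, and the AoI of the system is the smallest of their ages. As in~\cite{BPV}, the average AoI is therefore
\begin{equation}\label{eq:avg}
\Delta(\bmu,\brho)=\int_0^\infty\prod_{i=1}^nS_{\rho_i}(\mu_ix)\,dx .
\end{equation}
We write $\Delta(\bmu,\rho)$ when all $\rho_i$ equal $\rho$. Let $g(x)=(1+x)e^{-x}$ and $\Theta=\Delta_0/2$. Our aim is to compare
\begin{align*}
\Delta^*(\bmu)&=\inf_{\brho}\Delta(\bmu,\brho),\\
\Dloc(\bmu)&=\Delta(\bmu,\rho^*),\\
\hat\Delta(\bmu)&=\int_0^\infty\prod_{i=1}^n g(\mu_ix/\Theta)\,dx .
\end{align*}
These are the true minimum, the true average AoI under local tuning, and the minimum of the gamma approximation~\cite[Theorem~2]{BPV}. An optimally loaded single server matches the system when its speed is
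\[
\mu_{\rm eq}=\Delta_0/\Delta^*(\bmu),
\]
which we call the \emph{equivalent speed}.

\section{Average AoI in a Multi-Server System}\label{sec:main}
We begin with the single-queue property that makes squared speeds the natural variables.

\begin{prop}\label{prop:mix}
For each $\rho\in(0,1)$ there is a positive, nonconstant random variable $W$ with $\E W=\rho\br/2$ such that
\[
S_\rho(x)=\E\, e^{-Wx^2},\qquad x\ge0 .
\]
In particular, $\psi_\rho(t)=\ln S_\rho(\sqrt t)$ is strictly convex.
\end{prop}
\begin{IEEEproof}
Put $k_x(u)=e^{-x^2/(4u)}/\sqrt{\pi u}$. For $a>0$, a standard Laplace transform and its derivative in $a$ give
\begin{align*}
e^{-ax}&=\int_0^\infty ae^{-a^2u}\,k_x(u)\,du,\\
xe^{-ax}&=\int_0^\infty(2a^2u-1)e^{-a^2u}\,k_x(u)\,du .
\end{align*}
Hence $S_\rho(x)=\int_0^\infty m(u)e^{-u}k_x(u)\,du$, where
\[
m(u)=\br e^{(1-\br^2)u}+\frac{\rho}{\br}e^{(1-\rho^2)u}-\frac1{\br}+\rho-2\rho u .
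\]
The function $m$ is convex, with $m(0)=0$ and $m'(0)=\rho\br^2>0$. Thus $m>0$ on $(0,\infty)$. Setting $x=0$ shows that $m(u)e^{-u}/\sqrt{\pi u}$ is the density of a random variable $U$, and we take $W=1/(4U)$. Its mean follows from \eqref{eq:taylor} by monotone convergence. Strict convexity of $\ln\E e^{-tW}$ follows from H\"older's inequality.
\end{IEEEproof}

Recall that a vector is \emph{majorized} by another if their sums agree and, for every $k$, the sum of its $k$ largest entries is at most the corresponding sum for the other. Vectors of different lengths are padded with zeros.

\begin{theorem}\label{thm:quad}
(a) Suppose that all servers of two systems have the same utilization $\rho\in(0,1)$. If the squared speeds of the first system are majorized by those of the second, then the first has stochastically smaller AoI.

(b) Replacing a server of speed $s$ by two servers of speeds $a,b>0$ with $a^2+b^2\ge s^2$ strictly decreases $\Delta^*$.

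(c) For all $n$ and $\bmu$,
\begin{equation}\label{eq:quad}
\frac{\sqrt{2\pi}}{\|\bmu\|_2}<\Delta^*(\bmu)\le\frac{\Delta_0}{\|\bmu\|_2}.
\end{equation}
Equivalently, $1\le\mu_{\rm eq}/\|\bmu\|_2<\Delta_0/\sqrt{2\pi}=1.3900\ldots$ The upper bound in \eqref{eq:quad} is attained for $n=1$, and $\|\bmu\|_2\,\Delta^*(\bmu)\to\sqrt{2\pi}$ whenever $\max_i\mu_i/\|\bmu\|_2\to0$.
\end{theorem}
\begin{IEEEproof}
At a common utilization, the logarithm of the tail at $x$ is $\sum_i\psi_\rho(\mu_i^2x^2)$. Since $\psi_\rho$ is convex and $\psi_\rho(0)=0$, Karamata's inequality gives (a). In particular,
\begin{equation}\label{eq:super}
\prod_iS_\rho(\mu_ix)\le S_\rho(\|\bmu\|_2\,x),
\end{equation}
and the inequality is strict if $n\ge2$ and $x>0$.

For (b), start from optimal utilizations, which exist and are positive by Lemma~\ref{lem:opt} below. Give both new servers the utilization of the old one, and apply \eqref{eq:super} to this pair.

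Integrating \eqref{eq:super} at $\rho=\rho^*$ gives the upper bound in (c). By Jensen's inequality, $S_\rho(x)>e^{-\rho\br x^2/2}\ge e^{-x^2/8}$ for $x>0$ and $\rho\in(0,1)$. Substituting this in \eqref{eq:avg} at the optimal utilizations gives the lower bound.

Finally, normalize $\|\bmu\|_2=1$ and let $\max_i\mu_i\to0$. By \eqref{eq:taylor}, $\prod_iS_\rho(\mu_ix)\to e^{-\rho\br x^2/2}$, and \eqref{eq:super} supplies an integrable majorant. Thus
\begin{equation}\label{eq:limit}
\|\bmu\|_2\,\Delta(\bmu,\rho)\to\sqrt{\frac{\pi}{2\rho\br}} .
\end{equation}
At $\rho=1/2$ the limit is $\sqrt{2\pi}$, which matches the lower bound.
\end{IEEEproof}

We turn next to the optimal utilizations. They stay in a short interval, even for a server that is far slower than all the others.

\begin{lemma}\label{lem:opt}
For every $\bmu$, the function $\Delta(\bmu,\cdot)$ has a unique minimizer, and all its coordinates lie in $I=[1/2,\,6/11]$. In particular, servers of equal speed have equal optimal utilization.
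\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:opt}, which uses only Section~\ref{sec:model}.
\end{IEEEproof}

The minimizer itself depends on all the speeds. We avoid computing it by changing one factor of \eqref{eq:avg} at a time, and treating the product of the other factors as an unknown weight. Define
\[
c=\frac{1}{2\sqrt{\rho^*(1-\rho^*)}}=1.00192\ldots
\]
and let $p=1.4747\ldots$ be the solution of $2^{-1/p}=5/8$.

\begin{lemma}\label{lem:comp}
Let $w:[0,\infty)\to[0,1]$ be nonincreasing, and let all integrals run over $[0,\infty)$.

(a) For $\rho\in I$,
\[
\int w(x)S_\rho(x)\,dx\ge\int w(x)S_{\rho^*}(cx)\,dx .
\]

(b) For $\rho\in I$, if $t\mapsto w(\sqrt t)$ is also convex, then
\[
\int w(x)S_\rho(x)\,dx\ge\int w(x)g(x/\Theta)\,dx .
\]

(c) For $a,b>0$ and $s=(a^p+b^p)^{1/p}$,
\[
\int w(x)g(ax)g(bx)\,dx\ge\int w(x)g(sx)\,dx .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:comp}.
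\end{IEEEproof}

Part (a) gives the exact worst-case cost of ignoring the other servers.

\begin{theorem}\label{thm:loc}
For all $n$ and $\bmu$,
\[
\Delta^*(\bmu)\le\Dloc(\bmu)\le c\,\Delta^*(\bmu),
\]
and $c$ cannot be replaced by a smaller constant.
\end{theorem}
\begin{IEEEproof}
The first inequality holds by definition. For the second, take the optimal $\brho\in I^n$ in \eqref{eq:avg}. For $i=1,\dots,n$ in turn, replace $S_{\rho_i}(\mu_ix)$ by $S_{\rho^*}(c\mu_ix)$. The product of the other factors is always nonincreasing. By Lemma~\ref{lem:comp}(a), applied in the variable $\mu_ix$, no replacement increases the integral. Hence
\[
\Delta^*(\bmu)\ge\int_0^\infty\prod_iS_{\rho^*}(c\mu_ix)\,dx=\Dloc(\bmu)/c .
\]
For $n$ identical servers, \eqref{eq:limit} and Theorem~\ref{thm:quad}(c) give $\Dloc/\Delta^*\to c$ as $n\to\infty$.
\end{IEEEproof}

The gamma approximation needs more care, because the gamma tail crosses $S_\rho$ twice. Proposition~\ref{prop:mix} supplies the extra convexity of the weight that Lemma~\ref{lem:comp}(b) requires.

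\begin{theorem}\label{thm:gamma}
For all $n$ and $\bmu$,
\[
\hat\Delta(\bmu)\le\Delta^*(\bmu)\le\frac{4}{\Delta_0}\,\hat\Delta(\bmu).
\]
The constants $1$ and $4/\Delta_0=1.1479\ldots$ are best possible.
\end{theorem}
\begin{IEEEproof}
The function $\ln g(\sqrt t)$ has the increasing derivative $-1/(2+2\sqrt t)$, so it is convex. Together with Proposition~\ref{prop:mix}, this shows that every product of rescaled copies of $g$ and of the $S_{\rho_j}$ is log-convex, and hence convex, in $x^2$. Start from the optimal $\brho$ and replace each $S_{\rho_i}(\mu_ix)$ in turn by $g(\mu_ix/\Theta)$. By Lemma~\ref{lem:comp}(b) no step increases the integral, so $\Delta^*\ge\hat\Delta$. Equality holds for $n=1$.

For the upper bound, we have
\[
g(y)-S_{1/2}(2y)=e^{-2y}\bigl[(y-2)e^y+y+2\bigr].
\]
The bracket equals $\sum_{k\ge3}(k-2)y^k/k!\ge0$. Therefore
\begin{equation}\label{eq:half}
\Delta^*(\bmu)\le\Delta(\bmu,\tfrac12)\le2\int_0^\infty\prod_ig(\mu_ix)\,dx=\frac{4}{\Delta_0}\hat\Delta(\bmu).
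\end{equation}
Since $g(x)=1-x^2/2+O(x^3)$, the argument for \eqref{eq:limit} also gives $\|\bmu\|_2\hat\Delta\to\Theta\sqrt{\pi/2}$. For $n$ identical servers we thus have $\Delta^*/\hat\Delta\to2/\Theta=4/\Delta_0$.
\end{IEEEproof}

Theorem~\ref{thm:gamma} turns the approximate $5/8$ rule of~\cite{BPV} into a rigorous bound for arbitrary speeds. It also gives an explicit error term for the limit in Theorem~\ref{thm:quad}.

\begin{cor}\label{cor:norm}
For all $n$ and $\bmu$, with $2^{-1/p}=5/8$,
\[
\frac{\Delta_0}{\|\bmu\|_p}\le\Delta^*(\bmu)\le\frac{\sqrt{2\pi}}{\|\bmu\|_2}+\frac{2\|\bmu\|_3^3}{\|\bmu\|_2^4}.
\]
Thus $\|\bmu\|_2\le\mu_{\rm eq}\le\|\bmu\|_p$, and $n$ servers of unit speed satisfy $\sqrt{2\pi/n}<\Delta^*\le\sqrt{2\pi/n}+2/n$.
\end{cor}
\begin{IEEEproof}
Merging the factors two at a time with Lemma~\ref{lem:comp}(c) gives
\[
\Delta^*(\bmu)\ge\hat\Delta(\bmu)\ge\int_0^\infty g(\|\bmu\|_p\,x/\Theta)\,dx=\frac{\Delta_0}{\|\bmu\|_p}.
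\]
For the upper bound, normalize $\|\bmu\|_2=1$ and put $\delta=\sum_i\mu_i^3$. Let $\xi$ have the tail $e^{-H(x)}=\prod_ig(\mu_ix)$. Jensen's inequality with weights $\mu_i^2$ gives
\[
H'(x)=\sum_i\frac{\mu_i^2x}{1+\mu_ix}\ge\frac{x}{1+\delta x},
\]
so $\delta^2H(x)\ge\delta x-\ln(1+\delta x)$. Using $\ln(1+z+z^2/2)\le z$ with $z=\delta\sqrt{2v}$, we obtain $H(\sqrt{2v}+\delta v)\ge v$ for all $v\ge0$. Hence $\xi\le\sqrt{2H(\xi)}+\delta H(\xi)$. Since $H(\xi)$ is a unit exponential, $\E\xi\le\sqrt{\pi/2}+\delta$. Now apply \eqref{eq:half}.
\end{IEEEproof}

We can now compare one fast server with many slow ones when speed has a power-law cost.

\begin{cor}\label{cor:budget}
Let $n$ and $\bmu$ be chosen subject to $\sum_i\mu_i^\gamma\le1$, where $\gamma>0$. If $\gamma\le p$, a single server minimizes $\Delta^*$. If $\gamma\ge2$, splitting any server into two of the same total cost strictly decreases $\Delta^*$. The infimum of $\Delta^*$ is zero if and only if $\gamma>2$.
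\end{cor}
\begin{IEEEproof}
If $\gamma\le p$, then $\|\bmu\|_p\le\|\bmu\|_\gamma\le1$, and Corollary~\ref{cor:norm} gives $\Delta^*\ge\Delta_0$. If $\gamma\ge2$, then $a^\gamma+b^\gamma=s^\gamma$ implies $a^2+b^2\ge s^2$, so Theorem~\ref{thm:quad}(b) applies. The last claim follows from \eqref{eq:quad}, because $\|\bmu\|_2$ is unbounded on the budget set exactly when $\gamma>2$.
\end{IEEEproof}

We do not claim that the exponent $p$ is sharp, but it cannot be raised to $1.56$. Indeed, two servers of unit speed achieve $\int_0^\infty S_{1/2}^2=107/48<2^{-1/1.56}\Delta_0$.

\section{Numerical Study}
Table~\ref{tab:num} compares the bounds of Theorems~\ref{thm:quad} and~\ref{thm:gamma} with the average AoI reported in~\cite{BPV} at utilizations near $0.53$. The first four rows have $n$ servers of unit speed, and the last has $\bmu=(25,15)$. The bounds are evaluated in closed form.

\begin{table}[htbp]
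\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Lower bounds} & Reported & \multicolumn{2}{c|}{Upper bounds}\\
System & $\frac{\sqrt{2\pi}}{\|\bmu\|_2}$ & $\hat\Delta$ & in \cite{BPV} & $\frac{4}{\Delta_0}\hat\Delta$ & $\frac{\Delta_0}{\|\bmu\|_2}$\\
\hline
$n=2$ & 1.772 & 2.178 & 2.221 & 2.500 & 2.464\\
$n=3$ & 1.447 & 1.678 & 1.734 & 1.926 & 2.012\\
$n=5$ & 1.121 & 1.223 & 1.285 & 1.404 & 1.558\\
$n=7$ & 0.947 & 1.000 & 1.062 & 1.148 & 1.317\\
$(25,15)$ & 0.0860 & 0.1075 & 0.1095 & 0.1234 & 0.1195\\
\hline
\end{tabular}
\caption{Bounds on the minimum average AoI.}\label{tab:num}
\end{table}

The reported value exceeds $\hat\Delta$ by about $2\%$ for two servers and $6\%$ for seven. By the proof of Theorem~\ref{thm:gamma}, the gap between $\Delta^*$ and $\hat\Delta$ tends to about $14.8\%$. The gamma fit matches the mean of each queue, whereas a large system depends only on the curvature of each tail at zero.

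\section{Conclusion}
For randomly routed FCFS M/M/1 queues with a free arrival rate, we have shown that the equivalent speed is the Euclidean norm of the speeds, up to sharp constants. We have also found the exact worst-case errors of local tuning and of the minimum predicted by the gamma approximation. Two questions remain open. One is the largest exponent admissible in Corollary~\ref{cor:norm}. The other is whether $\Delta^*$ itself is Schur-convex in the squared speeds, which Theorems~\ref{thm:quad}(a) and~\ref{thm:loc} give only up to the factor $c$.

\appendices
\section{Optimal Utilizations in Lemma~\ref{lem:opt}}\label{app:opt}
\emph{Location.} Differentiating \eqref{eq:F} gives, for $x>0$,
\begin{align}
\partial_\rho F_\rho(x)&=xe^{-\br x}\,\ell(\rho,x),\label{eq:dF}\\
\ell(\rho,x)&=e^{-(2\rho-1)x}-\rho-\frac{1-e^{-\rho x}}{x}.\notag
\end{align}
The function $\ell$ is decreasing and convex in $\rho$, and
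\[
\ell(\tfrac12,x)=\tfrac12-(1-e^{-x/2})/x>0 .
\]
For $1/2<\rho<2/3$, put $z=e^{-\rho x/2}$ and $q=4-2/\rho\in(0,1)$. Using $1-e^{-y}\ge ye^{-y/2}$ and then maximizing over $z>0$, we get
\[
\ell(\rho,x)\le z^q-\rho z-\rho\le(1-q)(q/\rho)^{q/(1-q)}-\rho .
\]
The right side is $0.0657\ldots$ at $\rho=0.531$. At $\rho=6/11$ it is $\frac23\sqrt{11/18}-\frac6{11}=-0.0242\ldots$ Hence, for all $x>0$,
\begin{equation}\label{eq:ell}
\ell(0.531,x)<0.066,\qquad \ell(6/11,x)<-0.024 .
\end{equation}
Thus $F_\rho(x)$ is strictly increasing in $\rho$ on $[0,1/2]$ and strictly decreasing on $[6/11,1)$. Since $S_\rho$ is the tail of $M_\rho+Y$, it has the opposite strict monotonicity. Moving a utilization from outside $I$ to the nearest endpoint of $I$ therefore strictly decreases \eqref{eq:avg}.

For $\rho\in I$ we have $S_\rho(x)\le4e^{-5x/11}$, so \eqref{eq:avg} is continuous on the compact set $I^n$. A minimizer therefore exists, and every minimizer lies in $I^n$.

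\emph{Uniqueness.} Fix $x>0$. We claim that $\ln S_\rho(x)$ is strictly convex in the variable $e^{-\rho}$ for $\rho\in I$. Write $y=\rho x$ and $B=e^xS_\rho(x)=P+Q$, where
\[
P=e^y-y,\qquad Q=\int_0^xe^{\br s}\,ds .
\]
With primes denoting derivatives in $\rho$, it suffices to show that
\[
N:=B(B''+B')-(B')^2>0 .
\]
We have $P'=x(e^y-1)>0$ and $P''=x^2e^y$. Since $\br\le\rho$, we also have $0<-Q'\le x^2e^y/2<P''$. The Cauchy--Schwarz inequality gives $QQ''\ge(Q')^2$. Now expand $N$ and drop the nonnegative terms $Q(P''+Q')$, $QP'$, $QQ''-(Q')^2$ and $-2P'Q'$, of which the first is positive. This leaves
\[
N>PP''-(P')^2+PP'+P(Q''+Q').
\]
Here $PP''-(P')^2=x^2[P+(1-y)(e^y-1)]$. Moreover,
\begin{align*}
Q''+Q'&=\int_0^x(s^2-s)e^{\br s}\,ds\\
&\ge e^{\br}\int_0^x(s^2-s)\,ds\ge-x^2,
\end{align*}
because $(s^2-s)(e^{\br s}-e^{\br})\ge0$ and $e^{\br}<2$. Therefore
\[
N>x(e^y-1)\bigl[e^y-y-x(y-1)\bigr].
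\]
The bracket is positive for $y\le1$. For $y>1$, since $x\le2y$, it is enough that $e^y\ge2y^2-y$. For $y\le5$ this follows from $e^y\ge e^2y^2/4>1.8y^2$. For $y\ge5$ it follows from $e^y/y^2\ge e^5/25>2$. This proves the claim.

The integrand of \eqref{eq:avg}, and hence the integral, is thus strictly convex in $(e^{-\rho_1},\dots,e^{-\rho_n})$ for $\brho\in I^n$. So the minimizer is unique. In particular, it is unchanged when two servers of equal speed are swapped.

\section{Comparison Inequalities in Lemma~\ref{lem:comp}}\label{app:comp}
Zeros are counted with multiplicity, and $D=d/dx$. We use three standard facts.
\begin{itemize}
\item[(F1)] A nonzero sum $\sum_jc_je^{-a_jx}$, with $a_1<a_2<\cdots$, has at most as many real zeros as the sequence $(c_j)$ has sign changes~\cite{Jameson}.
\item[(F2)] A function $f$ has at most one more real zero than $(D+a)f$. This is Rolle's theorem applied to $e^{ax}f$.
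\item[(F3)] Suppose $f\ge0$ on $[0,x_0]$, $f\le0$ on $[x_0,\infty)$, and $\int f\ge0$. Then $\int wf\ge w(x_0)\int f\ge0$ for every bounded nonincreasing $w\ge0$.
\end{itemize}

\emph{Part (a), for $1/2\le\rho<\rho^*$.} Write $\br^*=1-\rho^*$, and put
\[
\sigma=\sqrt{\frac{\rho\br}{\rho^*\br^*}}\in(1,c],\qquad f(x)=S_\rho(x)-S_{\rho^*}(\sigma x).
\]
By \eqref{eq:taylor}, $f$ has a zero of order at least three at the origin. Since $\rho\br^*<\rho^*\br$, the decay rates appearing in $f$ are ordered as
\[
\sigma\br^*<\br\le\rho<\sigma\rho^*<1<\sigma .
\]
The operator $(D+1)(D+\sigma)$ multiplies each of the first four exponentials by a positive number. It maps the two remaining terms of $f$ to $-\rho(\sigma-1)e^{-x}$ and $-\rho^*\sigma(\sigma-1)e^{-\sigma x}$. The resulting signs are $-,+,+,-,-,-$.

By (F1) and (F2), $f$ has at most four real zeros, and so at most one positive zero. It is negative for large $x$, while $\int f\ge\Delta_0-\Delta_0/\sigma>0$. Hence it changes sign exactly once, from positive to negative, and (F3) gives $\int wf\ge0$. The claim follows because $S_{\rho^*}(\sigma x)\ge S_{\rho^*}(cx)$.

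\emph{Part (a), for $\rho^*\le\rho\le6/11$.} Let $L$ be the affine function with $L(0.531)=0.066$ and $L(6/11)=-0.024$, and let $L_+=\max(L,0)$. By \eqref{eq:ell} and convexity, $\ell(\rho,x)\le L(\rho)$ in the present range. Also,
\[
\partial_xF_\rho(x)=\rho\br e^{-\br x}+\rho(e^{-\rho x}-e^{-x})\ge\tfrac{30}{121}e^{-\br x}.
\]
Combining these with \eqref{eq:dF} gives
\[
\partial_\rho F_\rho(x)\le\tfrac{121}{30}L_+(\rho)\;x\,\partial_xF_\rho(x).
\]
Put $K(\rho)=\frac{121}{30}\int_{\rho^*}^{\rho}L_+$. The last inequality says that $F_\rho(xe^{-K(\rho)})$ is nonincreasing in $\rho$. From the area of the triangle under $L_+$,
\[
K(\rho)\le\frac{121}{30}\cdot\frac{0.066^2}{2\cdot0.09}\Bigl(\frac6{11}-0.531\Bigr)<0.0015 .
\]
On the other hand, $\ln c\ge\frac12(2\rho^*-1)^2>0.0019$. Therefore
\[
F_\rho(x/c)\le F_\rho(xe^{-K(\rho)})\le F_{\rho^*}(x).
\]
So $M_{\rho^*}$ is stochastically smaller than $cM_\rho$, and $M_{\rho^*}+Y$ is stochastically smaller than $c(M_\rho+Y)$. This means that $S_{\rho^*}(cx)\le S_\rho(x)$ for all $x\ge0$, which implies the claim.

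\emph{Part (b).} Put $a=1/\Theta=0.5739\ldots$ and $f(x)=S_\rho(x)-g(ax)$. Then $f(0)=f'(0)=0$ and $f''(0)=a^2-\rho\br>0$. The decay rates satisfy $\br\le\rho<a<1$, so $f$ is also positive for large $x$. In this order of rates, the coefficients of $(D+a)(D+1)f$ have signs $+,+,-,+$. By (F1) and (F2), $f$ has at most two positive zeros.

Next, $\int f\ge0$, because $\int g(ax)\,dx=\Delta_0$. From \eqref{eq:S},
\[
\int x^2S_\rho(x)\,dx=\frac2{\br^3}+\frac2\rho+\frac2{\rho^2}+\frac2{\rho^3}-6\rho .
\]
This is convex in $\rho$, and takes the values $41$ and $40.73\ldots$ at the endpoints of $I$. Since $\int x^2g(ax)\,dx=\Delta_0^3>42$, we get $\int x^2f<0$. So $f$ is negative somewhere. It therefore has exactly two positive zeros $x_1<x_2$, with sign pattern $+,-,+$.

Choose $u$ and $v$ so that $u-vx^2$ agrees with $w$ at $x_1$ and $x_2$. Since $w$ is nonnegative and nonincreasing, $u,v\ge0$. Since $w$ is convex in $x^2$, the difference $w(x)-(u-vx^2)$ is nonpositive on $[x_1,x_2]$ and nonnegative elsewhere. Its product with $f$ is thus nonnegative, and
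\[
\int wf\ge u\int f-v\int x^2f\ge0 .
\]

\emph{Part (c).} Let $f(x)=g(ax)g(bx)-g(sx)$. The function $(D+s)^2f$ is a quadratic polynomial times an exponential, so $f$ has at most four real zeros by (F2). Since $1<p<2$, we have $\sqrt{a^2+b^2}<s<a+b$. Thus $f$ has a double zero at the origin with $f''(0)>0$, and is negative for large $x$. The number of positive zeros is then odd and at most two, so it is one. By (F3), it remains to prove that
\[
\int f=\frac{2(a^2+3ab+b^2)}{(a+b)^3}-\frac2s\ge0 .
\]
We may take $a=1$ and $b=z\in(0,1]$. The inequality then reads $h(z)\ge0$, where
\[
h(z)=\tfrac1p\ln(1+z^p)+\ln(1+3z+z^2)-3\ln(1+z).
\]
We have $h(0)=0$, and $h(1)=0$ by the definition of $p$. Clearing denominators shows that $h'(z)$ has the sign of
\[
k(z)=z^{p-1}-4z+4z^p-z^2 .
\]
By (F1) with $z=e^{-x}$, the function $k$ has at most three positive zeros. Since $k(1)=0$ and $z^{p+1}k(1/z)=-k(z)$, at most one of them lies in $(0,1)$. Also $k>0$ near $z=0$. Hence $h$ first increases and then decreases on $[0,1]$, and so $h\ge0$ there.

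\end{document}
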